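# Exact Inductive Inference from Random Positive Data is Efficient for Stochastic Grammars with Bounded Skeletons

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic grammars with a bounded skeleton are shown to be exactly identifiable from a number of random positive examples that does not depend on the terminal strings in their rules. We treat cycle-free elementary formal systems in which the arguments of each body are distinct variables that recur in the head. These include cycle-free context-free grammars of arbitrary ambiguity. Fix a bound on the numbers of axioms, arguments and variable occurrences. Let M be a known bound on the reciprocals of the rule probabilities and on the expected size of a proof. Then M^{O(1)} log(1/δ) examples suffice to find, with probability 1−δ, a grammar for exactly the target language. In the context-free case the expected time is M^{O(1)} log(1/δ) times the length of the target grammar. The exponents depend on the fixed bound and are obtained nonconstructively. In contrast, for some fixed bound, characteristic samples for these grammars have no recursively bounded size, even when negative examples are allowed.

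## 1. Introduction

A learner that sees only the words of a language is never told that its guess is too large. Gold [12] showed that this prevents identification of the regular languages, and Angluin [2] characterized the indexed families that escape the difficulty. Shinohara [25] then found a very rich supply of them: for each n, the languages of length-bounded elementary formal systems (EFS's) with at most n axioms are inferable from positive data. His classes are infinite, because an axiom may contain arbitrarily long strings. His theorem does not say how many examples are needed, how long the computation takes, or when the learner may stop.

We answer these questions for randomly generated examples and a broad family of EFS's. Consider the axioms

s(xy) ← s(x), s(y);  s(uxv) ← s(x);  s(w) ←,

used with probabilities 1/4, 1/4 and 1/2, where u, v, w are unknown nonempty words. This grammar is highly ambiguous, and the examples do not show where a copy of u, v or w begins. Our results give an absolute constant N such that N examples determine its language exactly with probability 0.99, whatever u, v and w are. A grammar for the language is found in expected time O(|uvw|). The learner need not know the form of the axioms. It needs only a bound on the *skeleton*, which is what remains when each terminal string is replaced by a single letter, and the bound M of the abstract.

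Exactness is the main difficulty. Two grammars with bounded skeletons can define languages whose first difference is longer than any recursive function of the grammars (Theorem 15). The learner will essentially never see such a word. We prove that the two *distributions* must nevertheless differ by at least M^{−c} on a word with a proof of at most c steps, where c depends only on the bound on the skeletons (Theorem 5). This separation theorem gives the learner (Theorem 7). For context-free grammars, a calculation in the free group replaces the search for terminal strings and makes the time linear (Theorem 13).

Horning [16] and Angluin [3] identify stochastic languages in the limit, without bounds of this kind. Miyano, Shinohara and Shinohara [21] bound essentially the same syntactic parameters as we do. They learn hereditary EFS's in polynomial time, but approximately and from both positive and negative examples. Rossmanith and Zeugmann [22] learn single pattern languages exactly from random positive data, and our criterion is a version of their stochastic finite learning. Algorithms for stochastic context-free grammars typically assume unambiguity, anchor words, or access to structural queries [8, 9, 10]. We know of no earlier exact learner for arbitrarily ambiguous grammars whose sample size is independent of the terminal strings.

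Several of our tools are borrowed. Belkin and Sinha [4] used Hilbert's basis theorem and real algebraic geometry to learn a fixed polynomial family of distributions. Here there are infinitely many such families, one for each choice of terminal strings, and the bound must be uniform over them. We obtain uniformity from Ehrenfeucht's compactness property [1, 13] and a passage to the limit like that used for limit groups [24]. Recovering terminal strings when parse trees are supplied is studied in [17, 20], in the latter by means of test sets. Periodic outputs in free groups appear in [18], and Lemma 11 adapts the prefix shifting used for transducers [7].

## 2. Preliminaries

We fix a finite alphabet Σ with at least two symbols. Constants in O-notation depend only on Σ and the bound n on the order, defined below. Time is measured on a unit-cost random access machine.

### 2.1 Elementary formal systems

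**DEFINITION** A *flat EFS* is a nonempty finite list of axioms

p(π₁, …, π_k) ← q₁(x̄₁), …, q_m(x̄_m)  (k ≥ 1, m ≥ 0),

together with a unary start predicate. Each x̄_j is a nonempty tuple of variables, and no variable occurs twice in the body. The terms π_i are strings of symbols and variables. The head and the body contain the same variables.

Variables may be repeated in the head, and we allow empty terms and repeated axioms. Flat EFS's are the nondeleting parallel multiple context-free grammars [23]. Those without empty terms are length-bounded in the sense of [25].

**DEFINITION** A *proof of p* is a finite tree whose root is an axiom with head predicate p and whose subtrees are proofs of the body predicates. Its *yield* y(t) is the tuple obtained by substituting the yields of the subtrees into the head. A proof with no predicate specified is a proof of the start predicate.

We write L(Γ) for the set of yields of proofs of Γ, and Y_k(Γ) for the set of yields of proofs with at most k nodes.

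**DEFINITION** A flat EFS is *cycle-free* if each word has only finitely many proofs. A *grammar* is a cycle-free flat EFS in which every axiom occurs in some proof. It is *context-free* if all predicates are unary and no head repeats a variable.

We write context-free axioms as productions A → u₀B₁u₁…B_ku_k with u_j ∈ Σ*. For them, cycle-freeness is the usual decidable condition that A ⇒⁺ A never holds. Every nonempty context-free language has a grammar in our sense.

**DEFINITION** The *order* of Γ is the number of terms in heads plus the number of variable occurrences in heads. A *block* is a maximal nonempty run of symbols in a term. The *length* |Γ| is the order plus the total length of the blocks. The *skeleton* of Γ is obtained by replacing each occurrence of a block by its own new letter.

A grammar of order at most n has at most n axioms, n body atoms and n blocks. So there are finitely many skeletons of order at most n, up to renaming. The nonerasing morphism h that restores the blocks maps the yield of a proof in the skeleton to its yield in Γ. In particular, being a grammar depends only on the skeleton.

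### 2.2 Inductive inference from random positive data

**DEFINITION** A *weight vector* θ assigns a number θ_r ≥ 0 to each axiom r, with sum 1 over the axioms of each head predicate. A random tree is grown from the root by choosing axioms independently with these probabilities. For an integer M ≥ 2, the *stochastic grammar* G = (Γ, θ) is *M-bounded* if every θ_r ≥ 1/M and the tree grown from any predicate has at most M nodes in expectation.

The probability θ^t of a proof t is the product of the weights at its nodes. Put P_G(w) = ∑_{y(t)=w} θ^t. If G is M-bounded, P_G is a distribution with support L(G) = L(Γ). An *example* of G is an independent draw from P_G. The learner sees the word only.

M-boundedness does not involve the blocks. Every grammar has weights that are M-bounded for some M. Indeed, give almost all the weight of each predicate to the root of one of its proofs of least height. The matrix of expected numbers of children is then close to a nilpotent matrix.

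Besides Hilbert's basis theorem and Dickson's lemma, we use three known results.

**THEOREM 1** [1, 13] Let Δ be finite and E ⊆ Δ* × Δ*. There is a finite E₀ ⊆ E such that every morphism h: Δ* → Σ* with h(u) = h(v) for all (u, v) ∈ E₀ has the same property for all (u, v) ∈ E.

**THEOREM 2** (Łojasiewicz; see [5, Corollary 2.6.7]) Let Θ be a compact semialgebraic set and f a real polynomial whose zero set V in Θ is nonempty. There are constants k, K > 0 with dist(θ, V)^k ≤ K|f(θ)| for all θ ∈ Θ.

**THEOREM 3** [19] The empirical distribution P̂ of N independent draws from a distribution P on Σ* satisfies Pr(‖P̂ − P‖_∞ > γ) ≤ 2 exp(−Nγ²/2).

Theorem 3 is the Dvoretzky–Kiefer–Wolfowitz inequality, applied after numbering the words and writing each point mass as a difference of two values of the distribution function.

**LEMMA 4** Let (Γ, θ) be M-bounded and of order at most n. Let θ′ be a weight vector and β = ‖θ − θ′‖₁.

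1. ∑_t |θ^t − θ′^t| ≤ Mβ, where t ranges over all proofs.
2. If β ≤ 1/(2nM), then (Γ, θ′) is 2M-bounded.

*Proof* Grow the two trees breadth first, coupling their choices optimally while they agree. Each step causes a first disagreement with conditional probability at most β/2. Step j takes place only if the θ-tree has at least j nodes. Hence a disagreement has probability at most Mβ/2, which gives (1).

The vector e of expected sizes is the limit of the iterates, from 0, of the monotone map

Φ_θ(e)_p = 1 + ∑_{r with head p} θ_r ∑_{q in the body of r} e_q.

In case (2) we have Φ_{θ′}(2e)_p ≤ 2e_p − 1 + 2βnM ≤ 2e_p. So the expected sizes under θ′ are at most 2e. Also θ′_r ≥ 1/M − β ≥ 1/(2M). □

The same description shows that M-boundedness of rational weights is checked by a linear program of constant dimension: one asks for 0 ≤ e ≤ M with Φ_θ(e) ≤ e.

## 3. Separation of stochastic grammars

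**THEOREM 5** For every n there is an integer c with the following property. Let M ≥ 2, and let G and H be M-bounded stochastic grammars of order at most n. If

|P_G(w) − P_H(w)| ≤ M^{−c} for all w ∈ Y_c(G) ∪ Y_c(H),

then L(G) = L(H) and ‖P_G − P_H‖₁ ≤ 1/M.

*Proof* Suppose not. For each i choose M_i, G_i, H_i that satisfy the hypothesis with c = i and violate the conclusion. These properties survive passing to a subsequence and renumbering. We may therefore assume that the G_i have a common skeleton, and likewise the H_i.

Give the two skeletons disjoint sets of letters, with union Δ. Let h_i: Δ* → Σ* restore the blocks of G_i and H_i. Let θ_i list the weights of both grammars. It lies in a fixed product Θ of closed simplices.

For u ∈ Δ*, let f_u(θ) be the total weight of the proofs of u in the first skeleton minus that in the second. By cycle-freeness f_u is a polynomial. Put

D_i(θ, w) = ∑_{h_i(u)=w} f_u(θ).

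This is a finite sum, and D_i(θ_i, w) = P_{G_i}(w) − P_{H_i}(w).

*Step 1: a limit of the blocks.* By a diagonal argument we may assume that, for each pair u, v ∈ Δ*, the equation h_i(u) = h_i(v) either holds for all large i or fails for all large i. Write u ≡ v in the first case. This is an equivalence relation.

By Theorem 1, finitely many of the equations u ≡ v imply all of them. After discarding finitely many indices, every h_i is therefore constant on every class. Each class C is finite, since h_i is nonerasing. With the polynomials f_C = ∑_{u∈C} f_u we have

D_i(θ, w) = ∑_{C: h_i(C)=w} f_C(θ).  (1)

For a given i, several classes may still have the same image.

*Step 2: a correction of the weights.* Call a real sequence (a_i) *negligible* if, for every k, we have |a_i| ≤ M_i^{−k} for all large i. Since M_i ≥ 2, such sequences tend to 0. They are closed under sums, multiplication by constants or by M_i, and fixed positive powers of the absolute value.

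By another diagonal argument, assume that log|f_C(θ_i)| / log M_i converges in [−∞, 0] for every class C. Call C *dead* if the limit is −∞, and *live* otherwise. For a dead class, f_C(θ_i) is negligible. For a live class, it is not negligible along any subsequence.

Let V be the common zero set in Θ of the polynomials of all dead classes. By Hilbert's basis theorem finitely many of them define V. Let f be the sum of their squares. Then f(θ_i) is negligible, so V contains every limit point of (θ_i) and is nonempty. By Theorem 2 there are θ′_i ∈ V such that ‖θ_i − θ′_i‖₁ is negligible. Lemma 4(1), applied to both grammars, shows that

∑_w |D_i(θ_i, w) − D_i(θ′_i, w)| is negligible.  (2)

At θ′_i, all dead classes contribute exactly zero to (1).

*Step 3: no class is live.* Suppose the union U of the live classes is nonempty. Let U₀ consist of the words of U whose vectors of letter counts are minimal in the componentwise order. By Dickson's lemma U₀ is finite. Since h_i is nonerasing, every word that minimizes |h_i(u)| over U belongs to U₀. Passing to a subsequence, we may assume that one fixed word u is a minimizer for all i. Let C be its class, and put w_i = h_i(u).

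Any word of U with image w_i is also a minimizer, so it lies in U₀. For large i, the finitely many words of U₀ outside C have images different from w_i. Thus C is the only live class with image w_i, and (1) gives

D_i(θ′_i, w_i) = f_C(θ′_i).  (3)

As f_C ≠ 0, the class C contains the yield of some fixed proof in one of the skeletons. So w_i ∈ Y_i(G_i) ∪ Y_i(H_i) for large i, and then |D_i(θ_i, w_i)| ≤ M_i^{−i}. By (2) and (3), f_C(θ′_i) is negligible. The polynomial f_C is Lipschitz on Θ, so f_C(θ_i) is negligible too. This contradicts the liveness of C.

*Step 4.* All classes are dead, so D_i(θ′_i, w) = 0 for every w. By (2), ‖P_{G_i} − P_{H_i}‖₁ ≤ 1/M_i for large i.

For large i, all coordinates of θ′_i are also positive, since those of θ_i are at least 1/M_i. With the weights θ′_i, the two grammars give every word the same probability, and this probability is positive exactly on their respective languages. Hence L(G_i) = L(H_i). So the conclusion holds for large i, a contradiction. □

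The theorem remains true when c is increased.

## 4. Inductive inference of flat EFS languages from random positive data

We first reduce inference to proposing a list of grammars that contains a correct one.

**DEFINITION** Let 𝒢 be a class of grammars of order at most n. A *proposer* for 𝒢 with integer constant a ≥ n is an algorithm that receives a finite set W of words shorter than Λ and lists grammars of order at most a and length O(Λ). It must satisfy the following condition. If G = (Γ, θ) is M-bounded, Γ ∈ 𝒢 and Y_a(G) ⊆ W, then some listed grammar has M^a-bounded weights that give the distribution P_G.

Below, 0 < δ ≤ 1/2, and T denotes the sum of |w| + 1 over the examples read.

**LEMMA 6** A proposer for 𝒢 yields a randomized inference machine with the following properties. Given M and δ, it reads M^{O(1)} ln(1/δ) examples of an M-bounded G whose grammar is in 𝒢. With probability at least 1−δ it outputs H with L(H) = L(G) and ‖P_H − P_G‖₁ ≤ 1/M. It calls the proposer at most once, with #W ≤ M^{O(1)} and Λ ≤ T. If the list has R members, the remaining work takes expected time M^{O(1)}(R+1)²T.

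*Proof* Take c ≥ a satisfying Theorem 5 for order a. Put M₁ = 2M^a and η = M₁^{−c}. The machine works as follows.

1. Read N = ⌈200η^{−2} ln(4/δ)⌉ examples and form their empirical distribution P̂. Call the proposer on W = {w : P̂(w) ≥ η/2}.
2. Fix a dyadic grid that approximates every weight vector within η/(10aM^a) in ℓ₁-distance. The *hypotheses* are the listed grammars with M₁-bounded weights from this grid. Their number is J ≤ R·M^{O(1)}.
3. For each hypothesis H, simulate N′ = ⌈200η^{−2} ln(4J/δ)⌉ examples, with empirical distribution P̂_H. Accept H if |P̂_H(w) − P̂(w)| ≤ η/2 for all w ∈ W ∪ Y_c(H).
4. Output the first accepted hypothesis.

The machine gives up if W is empty or no hypothesis is accepted.

By Theorem 3, with probability at least 1−δ every one of these empirical distributions is within η/10 of the corresponding true distribution at every word. Assume this. Each word in Y_c(G) has probability at least M^{−c} ≥ η, so Y_c(G) ⊆ W.

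The proposer therefore lists a grammar with M^a-bounded weights giving P_G. By Lemma 4, rounding these weights gives a hypothesis H with ‖P_H − P_G‖₁ ≤ η/10. This hypothesis is accepted. Conversely, every accepted H satisfies |P_H(w) − P_G(w)| ≤ η on Y_c(G) ∪ Y_c(H). Theorem 5, applied with M₁, shows that the output is correct.

For the time bound, store the examples in a trie. Let Λ be one more than the length of a longest word of W. That word occurs at least ηN/2 times, so NΛ ≤ 2T/η. Also #W ≤ 2/η, and all test words have length O(Λ).

A simulated proof has expected size at most M₁. Evaluate it from the leaves, and abandon it when the total length of a tuple exceeds the length of every test word. This is harmless because axioms delete nothing. One simulation thus takes expected time M^{O(1)}Λ. There are JN′ simulations and N′ = O(N log(2J)), which gives the bound. □

**THEOREM 7** For every n there are a constant b and a randomized inference machine with the following property. Given M and δ, it reads at most M^b ln(1/δ) examples of an unknown M-bounded stochastic grammar G of order at most n. With probability at least 1−δ it outputs H such that

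L(H) = L(G) and ‖P_H − P_G‖₁ ≤ 1/M.

Its expected time is polynomial in M and T.

*Proof* Every axiom occurs in a proof, and the least size of such a proof depends only on the skeleton. Let a ≥ n bound these sizes. Since axioms delete nothing, every block of G is a factor of a word in Y_a(G).

So we obtain a proposer by listing all skeletons of grammars of order at most n, with nonempty factors of words of W as blocks in all possible ways. There are O((#W·Λ²)^n) choices. Apply Lemma 6. □

Any accuracy ε for the distribution is obtained by taking M ≥ 1/ε.

## 5. Inductive inference of context-free languages from random positive data

The proposer above takes time Λ^{O(n)}. For context-free grammars we guess instead which frequent word is the yield of which small proof. There are only M^{O(1)} guesses, and we show that a correct one determines suitable blocks in linear time.

**DEFINITION** A context-free grammar is *normal* if its start symbol S occurs in no body and every other nonterminal has infinitely many proofs. Its *shape* is the list of its productions with all blocks deleted.

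**LEMMA 8** For every n there is n₁ such that each M-bounded stochastic context-free grammar G of order at most n has the same distribution as a normal M^{n₁}-bounded one G₁ of order at most n₁. Moreover Y_k(G₁) ⊆ Y_{n₁k}(G) for all k.

*Proof* Add a new start symbol. Then eliminate the old nonterminals that have finitely many proofs, by substituting these proofs into the remaining productions in all possible ways and multiplying the weights. The number and sizes of the substituted proofs depend only on the skeleton. Proofs correspond bijectively, with the same yields and probabilities, and expected sizes grow by at most 1. □

Until Lemma 12, let Γ be normal and of order at most n. We are given its shape and a *table* of the yields of all its proofs with at most K nodes, each yield shorter than Λ. The constant K is chosen to cover the proofs of bounded size used below.

We calculate in the free group F on Σ and call the elements of Σ* *positive*. Recall that the centralizer of a subset of F is F, a maximal cyclic subgroup, or trivial. It is nontrivial exactly when the elements of the subset commute pairwise.

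For each nonterminal A, choose a smallest proof C_A[·] of S with one hole for a proof of A. Write y(C_A[t]) = x_A y(t) x′_A. For A = S both outer words are empty.

Choose also a proof d_A of A, of height at most n, whose yield m_A is as short as possible among all yields of A. One exists because removing a repeated nonterminal from a branch does not lengthen the yield. It can be found by comparing lengths in the table.

The words x_A and m_A are unknown in general. However, the table gives

g_A(t) = y(C_A[t]) y(C_A[d_A])^{−1} = x_A y(t) m_A^{−1} x_A^{−1}

for all proofs t of A of bounded size.

Let r be a production A → u₀B₁u₁…B_ku_k. Let t_r = r(d_{B₁}, …, d_{B_k}), and let t_{r,j}[t] be t_r with its j-th subtree replaced by t. Put

π_{r,j} = x_A u₀ m_{B₁} u₁ ⋯ m_{B_{j−1}} u_{j−1},  γ_{r,j} = π_{r,j} x_{B_j}^{−1},

f_{r,j}(t) = g_A(t_{r,j}[t]) g_A(t_r)^{−1}.

Cancellation gives the identities

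f_{r,j}(t) = π_{r,j} y(t) m_{B_j}^{−1} π_{r,j}^{−1} = γ_{r,j} g_{B_j}(t) γ_{r,j}^{−1},  (4)

g_A(r(t₁, …, t_k)) = f_{r,1}(t₁) ⋯ f_{r,k}(t_k) g_A(t_r).  (5)

**DEFINITION** A nonterminal A ≠ S is *periodic* if all the elements g_A(t) commute. The other nonterminals, including S, are *rigid*.

By (4), a production of a periodic nonterminal has only periodic nonterminals in its body.

**LEMMA 9** One can find a set E_A of proofs of A, of bounded size, such that g_A(E_A) has the same centralizer as the set of all g_A(t). In time O(Λ) one can decide which nonterminals are periodic and compute γ_{r,j} whenever B_j is rigid.

*Proof* Let E_A^0 be empty. Let E_A^{i+1} consist of the proofs t_r and t_{r,j}[t], where r has head A and t ∈ E_{B_j}^i. Write Z(g) for the centralizer of g, and Z_A^i for that of g_A(E_A^i). Then Z_A^0 = F, and by (4),

Z_A^{i+1} = ⋂_r ( Z(g_A(t_r)) ∩ ⋂_j γ_{r,j} Z_{B_j}^i γ_{r,j}^{−1} ).

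This monotone iteration is decreasing. Each of its at most n coordinates can drop at most twice, so it reaches a fixed point by i = 2n. By (5) and induction on t, the group Z_A^{2n} centralizes every g_A(t). Take E_A = E_A^{2n}.

Now A ≠ S is periodic exactly when the elements of g_A(E_A) commute. If B_j is rigid, its centralizer is trivial. Then γ_{r,j} is the unique γ with

f_{r,j}(t) = γ g_{B_j}(t) γ^{−1} for all t ∈ E_{B_j}.

In a fixed hyperbolic group, and in particular in F, an element conjugating one list of k elements of length at most μ to another can be found in time O(kμ) [6]. □

For a production r with head A, put ℓ_r = |y(t_r)| − |m_A| ≥ 0. This is the exponent sum of g_A(t_r), so it is known.

**LEMMA 10** Let B be periodic. There are words α_B, β_B and a nonempty primitive word z_B such that m_B = α_Bβ_B and every proof t of B has yield α_B z_B^{e(t)} β_B. Here e(t) is the sum of ℓ_r/|z_B| over the nodes r of t, and each summand is an integer.

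*Proof* Since Γ is normal and cycle-free, B has infinitely many yields. The elements y(t)m_B^{−1} commute, so they lie in a unique maximal cyclic subgroup ⟨ζ_B⟩. Write y(t) = ζ_B^{e(t)}m_B, choosing the generator so that e(t) is unbounded above.

Write ζ_B as a reduced word αzα^{−1} with z cyclically reduced. For large e, the reduced form of αz^eα^{−1}m_B begins with αz. Hence α and z are positive, and z is primitive by maximality. The letters of α^{−1} must all cancel against m_B, so m_B = αβ. Since |y(t)| = |m_B| + e(t)|z| and m_B is shortest, we have e(t) ≥ 0.

Suppose B′ occurs in the body of a production of B. By (4), a conjugate of ⟨ζ_{B′}⟩ meets ⟨ζ_B⟩ nontrivially, and so equals it. Comparing exponent sums gives |z_{B′}| = |z_B|. Hence |z_B| divides ℓ_r for every production r reachable from B. Finally, taking exponent sums in (4) and (5) shows that |y(t)| − |m_B| is the sum of ℓ_r over the nodes of t. □

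Identity (5) describes Γ by group elements. The next lemma turns these back into words.

**LEMMA 11** Consider a directed graph of constant size whose edges carry elements of F of length O(Λ). Assume that σ has no incoming edge, τ ≠ σ has no outgoing edge, and every vertex lies on a path from σ to τ. Let m be a word of length O(Λ). Call a map κ from the vertices to F a *potential* if κ(σ) = 1, κ(τ) = m, and κ(u)^{−1}gκ(v) is positive for every edge from u to v with label g. If a potential exists, one can be computed in time O(Λ).

*Proof* Let κ₀ be a potential, and relabel each edge by the word κ₀(u)^{−1}gκ₀(v). For v ≠ σ, let ρ_v be the longest common prefix of the new labels of all paths from v to τ. Let ρ_σ be empty, and note that ρ_τ is empty. If an edge from u to v has new label w, then ρ_u is a prefix of wρ_v. Hence κ(v) = κ₀(v)ρ_v is a potential. We compute κ without knowing κ₀.

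If there are k vertices, the paths with fewer than 2k edges already determine ρ_v. Indeed, a longer path visits some vertex three times. Its label is then p w w′ q, where pq, pwq and pw′q label shorter paths. Let ρ be a common prefix of these three words. Either ρ is a prefix of p, or ρ = pρ′ with ρ′ a prefix of q, wq and w′q. In the latter case ρ′ is a prefix of wρ′, which is a prefix of ww′q. So ρ is a prefix of pww′q in both cases, and the claim follows by induction.

For v ≠ σ, let g_v be the original label of a simple path from σ to v. Let g range over the original labels of the paths from v to τ with fewer than 2k edges. Each computable element

g_v g m = (g_v κ₀(v)) · (κ₀(v)^{−1} g m)

is a product of two positive words. The longest common prefix of these elements is therefore g_vκ₀(v)ρ_v = g_vκ(v). This determines κ(v). □

**LEMMA 12** From the shape and the table of Γ one can compute in time O(Λ) a context-free grammar Γ* of order at most n + n² with the following property. For all M-bounded weights on Γ, there are M-bounded weights on Γ* with the same distribution.

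*Proof* We build a graph with vertices A⁻ and A⁺ for each rigid A. For each production r: A → u₀B₁…B_ku_k with A rigid, define vertices in_j, out_j and elements ξ_j as follows.

- At the ends, put out₀ = A⁻, ξ₀ = 1, in_{k+1} = A⁺ and ξ_{k+1} = g_A(t_r).
- If B_j is rigid, put in_j = B_j⁻, out_j = B_j⁺ and ξ_j = γ_{r,j}.
- If B = B_j is periodic, let in_j = out_j be a new vertex v_{r,j}, and put ξ_j = 1. Give this vertex a loop labelled ζ_{r,j} = (π_{r,j}α_B) z_B (π_{r,j}α_B)^{−1}.

For 0 ≤ j ≤ k, add an edge from out_j to in_{j+1} labelled ξ_j^{−1}ξ_{j+1}.

All labels are computable in time O(Λ). For the loops, (4) and Lemma 10 give f_{r,j}(t) = ζ_{r,j}^{e(t)}. By Lemma 9 this is nontrivial for some t ∈ E_B. Its primitive root ζ_{r,j} is found by cyclic reduction and string matching.

Every vertex lies on a path from σ = S⁻ to τ = S⁺, because every production occurs in a proof and all ancestors of a rigid node are rigid. Take m = m_S, which is in the table. A potential exists, namely

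κ₀(A⁻) = x_A,  κ₀(A⁺) = x_Am_A,  κ₀(v_{r,j}) = π_{r,j}α_{B_j}.

To see this, note that ξ₀κ₀(out₀), ξ₁κ₀(in₁), ξ₁κ₀(out₁), …, ξ_{k+1}κ₀(in_{k+1}) are prefixes of the word x_Ay(t_r), of nondecreasing length. Also each loop is relabelled z_B.

Compute a potential κ by Lemma 11, and relabel the edges by the resulting positive words. Replace each production r with rigid head by

A → u₀* B₁* u₁* … B_k* u_k*,

where u_j* is the new label of the edge from out_j to in_{j+1}. If B_j is rigid, let B_j* = B_j.

If B_j is periodic, let z be the new label of its loop. Exponent sums give |z| = |z_{B_j}|. Make a private copy of the part of Γ reachable from B_j, with top symbol B_j*. In the copy of each production r′, delete the blocks and append z^{ℓ_{r′}/|z|}. By Lemma 10, the copy of a proof t of B_j yields z^{e(t)}.

This defines Γ*. Its proofs correspond bijectively to those of Γ. We claim that for rigid A the new yield is

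y*(t) = κ(A⁻)^{−1} g_A(t) κ(A⁺).

Let t = r(t₁, …, t_k). For each j we have

ξ_j κ(in_j) y*(t_j) κ(out_j)^{−1} ξ_j^{−1} = f_{r,j}(t_j).

If B_j is rigid, this follows from the induction hypothesis and (4). If B_j is periodic, both sides equal ζ_{r,j}^{e(t_j)}. Multiplying these equations and using (5) proves the claim.

For A = S the claim gives y*(t) = g_S(t)m_S = y(t). So Γ* is cycle-free, and each of its productions is used. Giving each production the weight of its original preserves the distribution and the expected sizes. □

**THEOREM 13** For every n there are a constant b and a randomized inference machine with the following property. Given M and δ, it reads at most M^b ln(1/δ) examples of an unknown M-bounded stochastic context-free grammar G of order at most n. With probability at least 1−δ it outputs a stochastic context-free grammar H with L(H) = L(G) and ‖P_H − P_G‖₁ ≤ 1/M. Its expected time, including reading the examples, is at most

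M^b · |G| · ln(1/δ).

*Proof* Take n₁ from Lemma 8, and take K for order n₁. Given W, try every normal shape of order at most n₁ and every map from its proofs with at most K nodes to W. Run the algorithm of Lemma 12 on each such table. Discard a run if a step is impossible, the time bound is exceeded, or the result is not a grammar of order at most n₁ + n₁².

If W contains Y_{n₁K}(G), one of these tables is that of G₁. By Lemmas 8 and 12 we therefore have a proposer, for a suitable constant a. It lists (#W+1)^{O(1)} grammars in time (#W+1)^{O(1)}Λ.

By Lemma 6, the expected time on a given sample is M^{O(1)}T. A context-free proof with k nodes has a yield of length at most k|G|. Hence an example has expected length at most M|G|, and the expectation of T is at most M^{O(1)}|G| ln(1/δ). □

If we do not ask the machine to stop or to be fast, it needs no prior bounds at all.

**THEOREM 14** There is a single algorithm with the following property. For all n and M there is N₀ such that, for every M-bounded stochastic context-free grammar G of order at most n and every N ≥ N₀, its output on N examples generates L(G) with probability at least 1 − 2 exp(−√N/2).

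*Proof* Put γ = N^{−1/4}. For k = 2, …, N in turn, list the k-bounded stochastic context-free grammars H of order at most k whose blocks are factors of examples and whose weights are multiples of 1/N. Compute ‖P_H − P̂‖_∞ within γ, by enumerating proofs of H until their total weight reaches 1−γ. Output the first H whose computed value is at most 3γ, or any grammar if there is none.

By Theorem 3, ‖P̂ − P_G‖_∞ ≤ γ with the stated probability. Assume this, and put k₀ = max(n, 2M). Let N be large in terms of n and M. Then every block of G appears in an example, since it occurs in a word of probability at least M^{−a}, with a as in the proof of Theorem 7. By Lemma 4, rounding the weights of G gives a grammar that passes at stage k₀.

So the output H is k₀-bounded, has order at most k₀, and satisfies ‖P_H − P_G‖_∞ ≤ 5γ. Theorem 5 applies as soon as 5γ ≤ k₀^{−c}, where c is its constant for order k₀. □

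## 6. Inductive inference from characteristic samples

The preceding results rely on the frequencies of the examples. We now show that no comparable bound holds without them, even if the examples are well chosen and may be negative.

**DEFINITION** Let a learner map finite sets of labelled words to grammars. A *characteristic sample* for L is a finite set labelled according to L such that, on every finite superset labelled according to L, the learner outputs a grammar for L.

The following argument is that of de la Higuera [15], arranged so that the skeleton stays fixed.

**THEOREM 15** There is n such that no learner has, for every context-free grammar Γ of order at most n, a characteristic sample for L(Γ) whose word lengths are bounded by a recursive function of |Γ|.

*Proof* Fix a deterministic Turing machine with an undecidable halting problem. With the usual encoding over Σ, the set I of words that do not encode a halting computation is context-free [14]. Fix a grammar for I.

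Let w_x encode the initial configuration on input x, followed by a separator. The languages L_x = I ∪ w_xΣ* have grammars of length O(|x|+1) with one common skeleton. If the machine halts on x, then L_x = I ∪ {v_x}, where v_x encodes the computation.

Take characteristic samples for I and for such an L_x. One of them contains v_x, since otherwise their union would be correctly labelled for both languages. The sample for I is finite. Hence, for all but finitely many halting inputs x, the sample for L_x contains v_x. A recursive bound on its length would decide the halting problem. □

One choice of weights makes all the grammars for the L_x M-bounded, with the same M. So for fixed δ, Theorem 13 identifies each of these languages from a constant number of random positive examples.

## 7. Discussion

Shinohara contrasted his infinite classes with automata having a bounded number of states, which are inferable simply because there are finitely many of them. For flat EFS's and random data, we have shown that a class with bounded skeletons and bounded M behaves like a finite class. A fixed number of examples settles the language with high confidence. Every nonempty context-free language belongs to one of these classes.

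The exponent b must grow with n. Consider A_j → 0 | 1A_{j+1} for 1 ≤ j ≤ k, with weight 1/M on each second production. Complete the grammar with either A_{k+1} → 0 or A_{k+1} → 1. Both grammars are M-bounded and have order 3k+1. Their languages differ, but their distributions have total variation distance M^{−k}. Telling them apart with probability 3/4 takes at least M^k/2 examples.

Our proof gives no computable upper bound on b. A computable bound on c in Theorem 5 would decide whether two bounded stochastic grammars with rational weights have the same distribution: one compares finitely many probabilities and lets M tend to infinity. For context-free grammars this question is closely related to multiplicity equivalence [11], whose decidability is, to our knowledge, open.

Finally, our results do not cover all of Shinohara's classes. We bound variable occurrences as well as axioms, and we exclude bodies that take their arguments apart. We do not know whether the exponent b can be made to depend on the number of axioms alone, or whether the linear time bound extends to axioms with several arguments.

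## References

[1] Albert, M. H. and Lawrence, J.: A proof of Ehrenfeucht's conjecture, Theoret. Comput. Sci., 41, 121–123, 1985.

[2] Angluin, D.: Inductive inference of formal languages from positive data, Inform. Contr., 45, 117–135, 1980.

[3] Angluin, D.: Identifying languages from stochastic examples, YALEU/DCS/RR-614, 1988.

[4] Belkin, M. and Sinha, K.: Polynomial learning of distribution families, SIAM J. Comput., 44, 889–911, 2015.

[5] Bochnak, J., Coste, M. and Roy, M.-F.: Real Algebraic Geometry, Springer, 1998.

[6] Buckley, D. J. and Holt, D. F.: The conjugacy problem in hyperbolic groups for finite lists of group elements, Internat. J. Algebra Comput., 23, 1127–1150, 2013.

[7] Choffrut, C.: Minimizing subsequential transducers: a survey, Theoret. Comput. Sci., 292, 131–143, 2003.

[8] Clark, A.: PAC-learning unambiguous NTS languages, Proc. ICGI, 59–71, 2006.

[9] Clark, A. and Fijalkow, N.: Consistent unsupervised estimators for anchored PCFGs, Trans. Assoc. Comput. Linguistics, 8, 409–422, 2020.

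[10] Fisman, D., Nitay, D. and Ziv-Ukelson, M.: Learning of structurally unambiguous probabilistic grammars, arXiv:2203.09441, 2022.

[11] Forejt, V., Jančar, P., Kiefer, S. and Worrell, J.: Language equivalence of probabilistic pushdown automata, Inform. Comput., 237, 1–11, 2014.

[12] Gold, E. M.: Language identification in the limit, Inform. Contr., 10, 447–474, 1967.

[13] Guba, V. S.: Equivalence of infinite systems of equations in free groups and semigroups to finite subsystems, Mat. Zametki, 40, 321–324, 1986.

[14] Hartmanis, J.: Context-free languages and Turing machine computations, Proc. Symp. Appl. Math., 19, 42–51, 1967.

[15] de la Higuera, C.: Characteristic sets for polynomial grammatical inference, Machine Learning, 27, 125–138, 1997.

[16] Horning, J. J.: A Study of Grammatical Inference, Ph.D. thesis, Stanford University, 1969.

[17] Laurence, G., Lemay, A., Niehren, J., Staworko, S. and Tommasi, M.: Learning sequential tree-to-word transducers, Proc. LATA, 2014.

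[18] Löbel, R., Luttenberger, M. and Seidl, H.: Equivalence of linear tree transducers with output in the free group, Proc. DLT, 2020.

[19] Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, Ann. Probab., 18, 1269–1283, 1990.

[20] Mayer, M., Hamza, J. and Kunčak, V.: Proactive synthesis of recursive tree-to-string functions from examples, Proc. ECOOP, 2017.

[21] Miyano, S., Shinohara, A. and Shinohara, T.: Polynomial-time learning of elementary formal systems, New Generation Comput., 18, 217–242, 2000.

[22] Rossmanith, P. and Zeugmann, T.: Stochastic finite learning of the pattern languages, Machine Learning, 44, 67–91, 2001.

[23] Seki, H., Matsumura, T., Fujii, M. and Kasami, T.: On multiple context-free grammars, Theoret. Comput. Sci., 88, 191–229, 1991.

[24] Sela, Z.: Diophantine geometry over groups I: Makanin–Razborov diagrams, Publ. Math. IHÉS, 93, 31–105, 2001.

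[25] Shinohara, T.: Inductive inference from positive data is powerful, RIFIS Technical Report 20, Kyushu University, 1989.
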